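# Extended Extragradient Methods in Smooth Banach Spaces with Step Sizes Independent of the Norm

Claude

*Autonomous unpublished manuscript*

We study the two-step method of Yao, Liou, Li, and Lin for variational inequalities over a sunny nonexpansive retract. For an $\alpha$-strongly accretive, $L$-Lipschitz operator and suitable weights, we prove strong convergence in every smooth Banach space when the steps stay in a compact subinterval of $(0,\Lambda)$. The number $\Lambda$ depends only on $\alpha$ and $L$, and $12/7\le \Lambda L^2/\alpha\le 2$. The value $2$, which is optimal already in the Euclidean plane, is attained when $\alpha/L=\cos(\pi/m)$, $m=3,4,\dots$. It is approached, but not attained, as $\alpha/L\to0$. For solvable problems with a merely accretive Lipschitz operator in a uniformly smooth space, we prove strong convergence with vanishing steps, under a step condition whose constant is sharp and independent of the space.

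## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The classical variational inequality asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

Projection methods for (1.1), including the extragradient method of Korpelevich [2], start from the mapping $P_C(I-\lambda A)$. If $A$ is $\alpha$-strongly monotone and $L$-Lipschitz, this mapping is a contraction for $0<\lambda<2\alpha/L^2$. Aoyama, Iiduka, and Takahashi [3] formulated the following Banach space version of (1.1).

*Problem 1.* Given a nonempty closed convex subset $C$ of a smooth Banach space $X$ and an accretive operator $A:C\to X$, find $x^*\in C$ with

$$\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C. \tag{1.2}$$

Write $S(C,A)$ for the solution set, and let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. For $u,x_0\in C$, Yao, Liou, Li, and Lin [1] studied the scheme

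$$\begin{aligned}
y_n&=Q_C(x_n-\lambda_nAx_n),\\
z_n&=Q_C(y_n-\lambda_nAy_n),\\
x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_nz_n,
\end{aligned} \tag{1.3}$$

and obtained the following result.

**Theorem 1.1** (see [1, Theorem 3.2]). *Let $X$ be uniformly convex and 2-uniformly smooth with constant $K$, and let $J$ be weakly sequentially continuous. Let $A$ be $\alpha$-strongly accretive and $L$-Lipschitz, with $\alpha>0$ and $S(C,A)\ne\emptyset$. Suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\lambda_{n+1}-\lambda_n\to0$, and*

$$0<a\le\lambda_n\le b<\frac{\alpha}{K^2L^2}. \tag{1.4}$$

*Then $x_n\to Q'u$, where $Q'$ is the sunny nonexpansive retraction of $C$ onto $S(C,A)$.*

In $L_p$, $p\ge2$, the bound in (1.4) is $2\alpha/((p-1)L^2)$, which tends to zero as $p\to\infty$. Related methods are known in $q$-uniformly smooth spaces, for strongly accretive operators [4] and for inverse-strongly accretive ones [5]. Their step sizes also depend on the smoothness constant.

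For arbitrary norms, the closest results known to us involve no retraction. Liu [6] and Sastry and Babu [7] proved convergence of Mann iterations for Lipschitz strongly pseudocontractive self-mappings. Bullo et al. [8] showed that, for differentiable $A$ on $\mathbb R^d$ with any norm, $I-\lambda A$ is a contraction when $0<\lambda<\alpha/(L(L+\alpha))$.

Without strong monotonicity, regularized iterations with vanishing steps go back to Bakushinskii and Polyak [9] and Bruck [10]. Chidume and Zegeye [11] treated Lipschitz pseudocontractive self-mappings in Banach spaces. In the present notation, they assume $\lambda_n^2/\alpha_n\to0$ and slowly varying parameters.

Three questions arise.

*Question 1.* Does (1.3) converge in every smooth Banach space?

*Question 2.* Can the steps be chosen independently of the norm, and how close can they come to $2\alpha/L^2$?

*Question 3.* What remains true when $A$ is only accretive?

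Theorem 3.5 answers Question 1 affirmatively for strongly accretive Lipschitz operators. Its range of steps $(0,\Lambda)$ is independent of $X$ and always contains at least six sevenths of the Hilbert space range. It is the whole range when $\alpha/L=\cos(\pi/m)$, and asymptotically the whole range as $\alpha/L$ tends to $0$ or $1$. Proposition 3.9 shows that, for small $\alpha/L$, the contraction property does not extend to the whole range. Theorem 3.7 addresses Question 3 for Lipschitz operators and vanishing steps, in a class of spaces containing all uniformly smooth ones.

The proofs reduce the nonlinear constrained step to a bounded linear operator on a dual space, which we then estimate through its semigroup.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $C\subset X$ is nonempty, closed, and convex, and

$$J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$

The space is *smooth* if $J$ is single-valued. In that case $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$, and

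$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

If the norm is uniformly Gâteaux differentiable, then $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets for each $v\in X$. For $D\subset X$, put $Y_D=\overline{\operatorname{span}}(D-D)$.

Let $L>0$ and $0\le\alpha\le L$. We call $A:C\to X$ *$\alpha$-strongly accretive* (*accretive* if $\alpha=0$) when

$$\langle Ax-Ay,j\rangle\ge\alpha\|x-y\|^2,\quad\forall x,y\in C,\ \forall j\in J(x-y). \tag{2.2}$$

In smooth spaces this is the usual definition. A set-valued operator $B$ on a smooth space is *$m$-accretive* if $\langle v-w,J(x-y)\rangle\ge0$ for $v\in Bx$, $w\in By$, and $I+tB$ is onto for some, equivalently every, $t>0$.

Let $\mathcal M(\alpha,L)$ be the class of bounded linear operators $M$, on arbitrary real Banach spaces, such that

$$\|M\|\le L,\qquad \|e^{-tM}\|\le e^{-\alpha t}\quad(t\ge0). \tag{2.3}$$

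Define

$$\Gamma(\lambda)=\sup_{M\in\mathcal M(\alpha,L)}\|I-\lambda M\|,\qquad
\Lambda=\Lambda(\alpha,L)=\sup\{\lambda\ge0:\Gamma(\lambda)\le1\}. \tag{2.4}$$

The function $\Gamma$ is convex and $L$-Lipschitz, and $\Gamma(0)=1$.

*Remark 2.1.* For a bounded linear $M$, the second inequality in (2.3) follows from

$$\|v+sMv\|\ge(1+s\alpha)\|v\|\quad\text{for all }v\text{ and all }s>0, \tag{2.5}$$

because $e^{-tM}=\lim_n(I+tM/n)^{-n}$. Conversely, each $M\in\mathcal M(\alpha,L)$ satisfies (2.2), as one sees by differentiating $\langle e^{-tM}v,j\rangle\le e^{-\alpha t}\|v\|^2$, $j\in J(v)$, at $t=0$.

A retraction $Q$ of $X$ onto $C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in X$ and $t\ge0$. We use the following known facts.

**Lemma 2.2** (see [3, 12]). *Let $X$ be smooth, and let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. For $x\in X$ and $w\in C$, one has $w=Q_Cx$ if and only if $\langle x-w,J(y-w)\rangle\le0$ for all $y\in C$. Consequently,*

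$$\|Q_Cx-Q_Cy\|^2\le\langle x-y,J(Q_Cx-Q_Cy)\rangle, \tag{2.6}$$

*and $S(C,A)$ is the fixed point set of $Q_C(I-\lambda A)$ for every $\lambda>0$.*

**Lemma 2.3** (see [13]). *The norm-attaining functionals on a real Banach space are norm dense in its dual.*

**Lemma 2.4** (see [14]). *Suppose that*

(R) *$X$ is reflexive, its norm is uniformly Gâteaux differentiable, and every nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point.*

*If $B$ is $m$-accretive and $B^{-1}0\neq\emptyset$, then $(I+tB)^{-1}u\to Q'u$ strongly as $t\to\infty$ for each $u\in X$, where $Q'$ is the sunny nonexpansive retraction onto $B^{-1}0$.*

*Remark 2.5.* Every uniformly smooth space satisfies (R). By the recent preprint [15], the fixed point assumption in (R) follows from reflexivity. Our proofs do not use that result.

**Lemma 2.6.** *Let $a_n\ge0$, $t_n\in[0,1]$, and $\sum t_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$ for large $n$, then $\limsup a_n\le\limsup\delta_n$.*

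This standard fact follows from $(a_{n+1}-\delta)_+\le(1-t_n)(a_n-\delta)_+$, which holds eventually for each $\delta>\limsup\delta_n$.

## 3. Main Results

Four lemmas precede the main theorem. The first two adapt averaging techniques from the Lipschitz geometry of Banach spaces: smoothing over an infinite-dimensional cube, and Lindenstrauss's linearization of retractions [16]. See [17, Chapters 6 and 7] for both. The set $C$ may have empty interior, and we exclude the trivial case of a singleton.

**Lemma 3.1.** *Let $D\subset X$ be separable, closed, and convex, and let $A:D\to X$ be $\alpha$-strongly accretive and $L$-Lipschitz. For $x,y\in D$ and $\varepsilon>0$, there is a linear operator $N:Y_D\to Y_{A(D)}$ with $\|N\|\le L$ such that*

$$\|N(x-y)-(Ax-Ay)\|\le\varepsilon,\qquad
\|h+sNh\|\ge(1+s\alpha)\|h\|\quad(h\in Y_D,\ s>0). \tag{3.1}$$

*Proof.* After a translation, $y=0$. Choose $d_1,d_2,\ldots\in D$ of norm at most $1$ whose linear span $E$ contains $x$ and is dense in $Y_D$. Let $\xi_1,\xi_2,\dots$ be independent random variables with a common smooth density supported in $[1/3,2/3]$. For $\delta\in(0,1)$, put

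$$W=\delta\sum_{i\ge1}2^{-i}\xi_id_i,\qquad \widetilde A(v)=\mathbb E\,A(v+W).$$

This Bochner integral is defined whenever

$$v=tx+\sum_{i=1}^ma_id_i,\qquad 0\le t\le1-\delta,\quad |a_i|<\delta2^{-i}/3,$$

since $v+W$ is then a countable convex combination of $0,x,d_1,d_2,\dots$.

Changing $a_i$ amounts to translating the density of $\xi_i$. Hence $\widetilde A(v)$ is continuously differentiable in $(a_1,\dots,a_m)$, with derivatives continuous in $t$. Therefore

$$N_th=\lim_{\tau\downarrow0}\frac{\widetilde A(tx+\tau h)-\widetilde A(tx)}{\tau}$$

exists for every $h\in E$, is linear in $h$, and is continuous in $t$. Each quotient is an average of difference quotients of $A$ with the same increment $\tau h$. Thus

$$N_th\in Y_{A(D)},\qquad \|N_th\|\le L\|h\|,\qquad \langle N_th,j\rangle\ge\alpha\|h\|^2\quad(j\in J(h)).$$

The operator $Nh=(1-\delta)^{-1}\int_0^{1-\delta}N_th\,dt$ has the same three properties. Pairing $h+sNh$ with $j\in J(h)$ gives the second inequality of (3.1) on $E$. Both $N$ and this inequality extend to $Y_D$ by continuity. Finally,

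$$Nx=\frac{\widetilde A((1-\delta)x)-\widetilde A(0)}{1-\delta}.$$

Since $\|W\|\le\delta$, this tends to $Ax-A0$ as $\delta\to0$. □

**Lemma 3.2.** *Let $Q$ be a nonexpansive retraction of $X$ onto $C$, and put $Y=Y_C$. There is a linear operator $\Phi:Y^*\to X^*$ with $\|\Phi\|\le1$ and $(\Phi\phi)|_Y=\phi$ for every $\phi\in Y^*$.*

*Proof.* Consider triples $i=(G,E,\varepsilon)$, where $G\subset C$ is finite with at least two points, $E\subset X$ is a finite-dimensional subspace containing $G$, and $\varepsilon>0$. Direct them by increasing $G,E$ and decreasing $\varepsilon$.

Given $i$, choose a smooth probability density $\xi$ on the affine hull of $G$, compactly supported in the relative interior of $\operatorname{conv}G$. Put

$$R(v)=\int Q(v+w)\xi(w)\,dw,\quad v\in E.$$

The mapping $R$ is nonexpansive, and its differences lie in $Y$. For $h\in Y_G$, the directional derivative

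$$\partial_hR(v)=-\int Q(v+w)\,\partial_h\xi(w)\,dw$$

is continuous in $v$. Since $Q$ fixes $\operatorname{conv}G$, we have $\partial_hR(0)=h$.

Convolve $R$ with a smooth probability density on $E$ supported near $0$, and let $P_i:E\to Y$ be the derivative of the convolution at $0$. Then $\|P_i\|\le1$. For $h\in Y_G$, the vector $P_ih$ is an average of values of $\partial_hR$ near $0$. Taking the support small enough, we obtain $\|P_ih-h\|\le\varepsilon\|h\|$ on $Y_G$.

Choose an ultrafilter $\mathcal U$ containing the tails of the directed set, and define

$$\langle v,\Phi\phi\rangle=\lim_{\mathcal U}\langle P_iv,\phi\rangle,\quad v\in X,\ \phi\in Y^*.$$

This expression is bilinear and bounded by $\|v\|\|\phi\|$. It equals $\langle v,\phi\rangle$ on $\operatorname{span}(C-C)$, and hence on $Y$. □

The next lemma transfers the linear bound $\Gamma$ to nonlinear operators without loss.

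**Lemma 3.3.** *Let $A:C\to X$ be $\alpha$-strongly accretive and $L$-Lipschitz, and let $\lambda>0$.*

(a) *If $A(C)-A(C)\subset Y_C$, then $I-\lambda A$ is $\Gamma(\lambda)$-Lipschitz on $C$.*

(b) *If $X$ is smooth and $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$, then*

$$\langle x-y-\lambda(Ax-Ay),Jh\rangle\le\Gamma(\lambda)\|x-y\|\|h\| \tag{3.2}$$

*for $x,y\in C$ and $h\in Y_C$. In particular, $Q_C(I-\lambda A)$ is $\Gamma(\lambda)$-Lipschitz.*

*Proof.* Fix $x,y\in C$.

(a) Start with the segment $D_0=[x,y]$. Given a separable $D_n\subset C$, the set $A(D_n)-A(D_n)$ is a separable subset of $Y_C$. It therefore lies in $Y_{D_{n+1}}$ for some separable closed convex $D_{n+1}$ with $D_n\subset D_{n+1}\subset C$. The set $D=\overline{\bigcup_nD_n}$ satisfies $Y_{A(D)}\subset Y_D$.

The operator $N$ of Lemma 3.1 now maps $Y_D$ into itself, and belongs to $\mathcal M(\alpha,L)$ by Remark 2.1. Hence

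$$\|x-y-\lambda(Ax-Ay)\|\le\Gamma(\lambda)\|x-y\|+\lambda\varepsilon,$$

and $\varepsilon$ is arbitrary.

(b) Put $Y=Y_C$ and take $\Phi$ from Lemma 3.2. By uniqueness of norming functionals,

$$h\in Y,\quad \langle h,\phi\rangle=\|h\|^2=\|\phi\|^2\quad\Longrightarrow\quad \Phi\phi=Jh. \tag{3.3}$$

Consider pairs $i=(D,\varepsilon)$, where $D\subset C$ is separable, closed, convex, and contains $x,y$. Direct them by increasing $D$ and decreasing $\varepsilon$, and let $N_i$ be given by Lemma 3.1. Every $h\in Y$ belongs to $Y_D$ for all sufficiently large $D$. For such $D$, differentiating the second inequality of (3.1) at $s=0$ gives

$$\langle N_ih,Jh\rangle\ge\alpha\|h\|^2. \tag{3.4}$$

Along an ultrafilter $\mathcal U$ containing the tails, define $M:Y^*\to Y^*$ by

$$\langle h,M\phi\rangle=\lim_{\mathcal U}\langle N_ih,\Phi\phi\rangle.$$

Then $M$ is linear, $\|M\|\le L$, and $\langle x-y,M\phi\rangle=\langle Ax-Ay,\Phi\phi\rangle$.

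Suppose that $\|\phi\|=\|h\|=\langle h,\phi\rangle=1$. By (3.3) and (3.4),

$$\|\phi+sM\phi\|\ge\langle h,\phi+sM\phi\rangle\ge1+s\alpha.$$

Homogeneity and Lemma 2.3 show that (2.5) holds throughout $Y^*$. Thus $M\in\mathcal M(\alpha,L)$, and for every $\phi\in Y^*$,

$$\langle x-y-\lambda(Ax-Ay),\Phi\phi\rangle
=\langle x-y,(I-\lambda M)\phi\rangle\le\Gamma(\lambda)\|x-y\|\|\phi\|.$$

Taking $\phi=(Jh)|_Y$ proves (3.2). For the last assertion, take $h=Q_C(x-\lambda Ax)-Q_C(y-\lambda Ay)$ and use (2.6). □

We now estimate $\Gamma$. Part (a) below uses Taylor's formula as in the Kallman–Rota inequality [18]. Part (b) is inspired by Kolmogorov's comparison method for derivatives [19] and by Sinclair's theorem on hermitian elements [20]. Those results rely on bounds on the whole real line, whereas (2.3) concerns only $t\ge0$.

**Lemma 3.4.** *The following statements hold.*

(a) *$\Gamma(\lambda)\le e^{-\alpha\lambda}+L^2\lambda^2/2$ for $\lambda\ge0$. If $\alpha>0$, then $\Gamma<1$ on $(0,\Lambda)$ and*

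$$\frac{6\alpha}{3L^2+\alpha^2}\le\Lambda\le\frac{2\alpha}{L^2}.$$

(b) *If $m\ge3$ is an integer and $\alpha/L\ge\cos(\pi/m)$, then $\Lambda\ge(2/L)\cos(\pi/m)$. In particular, $\Lambda=2\alpha/L^2$ when $\alpha/L=\cos(\pi/m)$.*

(c) *If $\alpha>0$, then $\Lambda\ge12\alpha/(7L^2)$.*

*Proof.* Put $\kappa=\alpha/L$.

(a) For $M\in\mathcal M(\alpha,L)$,

$$I-\lambda M=e^{-\lambda M}-\int_0^\lambda(\lambda-t)M^2e^{-tM}\,dt.$$

This proves the first bound. If $\alpha>0$ and $s=\alpha\lambda>0$, it gives more precisely

$$\Gamma(\lambda)\le e^{-s}+\kappa^{-2}(e^{-s}-1+s).$$

The right side is less than $1$ exactly when $s/(1-e^{-s})<1+\kappa^2$. Now

$$\frac{s}{1-e^{-s}}=\frac s2+\frac s2\coth\frac s2\le1+\frac s2\Big(1+\frac s6\Big).$$

If $s\le2\kappa^2/(1+\kappa^2/3)$, then $s/6<\kappa^2/3$, so the last expression is less than $1+\kappa^2$. This proves the lower bound for $\Lambda$.

Multiplication by $\alpha+i\sqrt{L^2-\alpha^2}$ on $\mathbb C=\mathbb R^2$ belongs to $\mathcal M(\alpha,L)$. Hence $\Gamma(\lambda)^2\ge1-2\alpha\lambda+L^2\lambda^2$, which proves the upper bound. Finally, $\Gamma$ is convex, is less than $1$ for small positive $\lambda$, and satisfies $\Gamma(\Lambda)\le1$. Thus $\Gamma<1$ on $(0,\Lambda)$.

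(b) By scaling and decreasing $\alpha$, assume $L=1$ and $\alpha=\cos\theta$, where $\theta=\pi/m$. We must prove $\|I-2\alpha M\|\le1$ for $M\in\mathcal M(\alpha,1)$. Put $\omega=\sin\theta$. For integers $k\ge0$ and $t\ge0$, define

$$G_k(t)=e^{\alpha t}M^ke^{-tM},\qquad s_k(t)=\sin\big(\omega t+(2-k)\theta\big),\qquad V_k=s_{k+1}G_k-s_kG_{k+1}.$$

Then $\|G_k(t)\|\le1$ and $V_0(0)=\omega(I-2\alpha M)$. Since $|s_k|\le\omega+|s_{k+1}|$,

$$\|V_k(t)\|\le\omega+2|s_{k+1}(t)|. \tag{3.5}$$

It suffices to show that the finite number $\sigma=\sup_{k,t}\|V_k(t)\|$ is at most $\omega$.

We have

$$G_k'=\alpha G_k-G_{k+1},\quad s_k'=\alpha s_k-s_{k+1},\quad s_{k+1}'=s_k-\alpha s_{k+1},\quad s_k+s_{k+2}=2\alpha s_{k+1}.$$

With $H_k=G_k-2\alpha G_{k+1}+G_{k+2}$, these identities give

$$V_k'=s_kH_k,\qquad V_k-V_{k+1}=s_{k+1}H_k. \tag{3.6}$$

Fix $k$ and $t\ge0$ with $s_{k+1}(t)\ne0$. Choose the integer $l$, and then $\tau$, so that

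$$\theta-\pi<\omega t+(2-k)\theta-l\pi<\theta,\qquad \omega\tau=l\pi+(k-2)\theta.$$

Then $\omega\tau>\omega t-\theta\ge-\theta$. Because $\pi=m\theta$, the number $\omega\tau$ is an integer multiple of $\theta$. Therefore $\tau\ge0$. Also, $|t-\tau|<\pi/\omega$, $s_k(\tau)=0$, and $\|V_k(\tau)\|\le|s_{k+1}(\tau)|=\omega$.

For $r$ between $t$ and $\tau$, the function $s_{k+1}$ does not vanish, and

$$\rho(r):=\frac{s_k(r)}{s_{k+1}(r)}=\frac{\sin(\omega(r-\tau))}{\sin(\omega(r-\tau)-\theta)}$$

has the sign of $\tau-r$. Thus $w(r)=\exp(-\int_t^r\rho)$ decreases from $1$ as $r$ moves from $t$ to $\tau$. By (3.6), $(wV_k)'=w'V_{k+1}$. Integration yields

$$\|V_k(t)\|\le w(\tau)\,\omega+(1-w(\tau))\,\sigma. \tag{3.7}$$

Suppose $\sigma>\omega$, and set $\eta=\min\{\omega,(\sigma-\omega)/4\}$. If $|s_{k+1}(t)|\le\eta$, then (3.5) gives $\|V_k(t)\|\le(\sigma+\omega)/2$. Otherwise, concavity of $|s_{k+1}|$ between its zeros shows that $|s_{k+1}|\ge\eta$ between $t$ and $\tau$. Then $|\rho|\le1/\eta$ there, and (3.7) gives

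$$\|V_k(t)\|\le\sigma-(\sigma-\omega)e^{-\pi/(\omega\eta)}.$$

Both bounds are smaller than $\sigma$ and independent of $k,t$, a contradiction.

(c) If $\kappa\le\cos(\pi/4)$, use (a). Otherwise apply (b) with $m=4,5,6$ on the intervals $[\cos\frac\pi4,\cos\frac\pi5]$, $[\cos\frac\pi5,\cos\frac\pi6]$, and $[\cos\frac\pi6,1]$. The resulting lower bounds for $\Lambda L^2/\alpha$ are

$$\frac{2\cos(\pi/4)}{\cos(\pi/5)}>1.74,\qquad\frac{2\cos(\pi/5)}{\cos(\pi/6)}>1.86,\qquad\sqrt3>1.73.$$

Each exceeds $12/7$. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $X$ be a smooth Banach space, let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$, and let $A:C\to X$ be $\alpha$-strongly accretive and $L$-Lipschitz, with $0<\alpha\le L$. Then $S(C,A)$ consists of one point $x^*$. Assume that*

(i) *$\alpha_n,\beta_n\ge0$, $\gamma_n>0$, and $\alpha_n+\beta_n+\gamma_n=1$;*

(ii) *$\sum\gamma_n=\infty$ and $\alpha_n/\gamma_n\to0$;*

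(iii) *$0<a\le\lambda_n\le b<\Lambda(\alpha,L)$.*

*Then the sequence (1.3) converges strongly to $x^*$. With $q=\max\{\Gamma(a),\Gamma(b)\}<1$,*

$$\|x_{n+1}-x^*\|\le\big(1-\alpha_n-(1-q^2)\gamma_n\big)\|x_n-x^*\|+\alpha_n\|u-x^*\|. \tag{3.8}$$

*In particular, every $b<12\alpha/(7L^2)$ is admissible. If $\alpha/L=\cos(\pi/m)$ for an integer $m\ge3$, every $b<2\alpha/L^2$ is admissible.*

*Proof.* By Lemmas 3.3(b) and 3.4(a), $Q_C(I-\lambda A)$ is a contraction of $C$ for each $\lambda\in(0,\Lambda)$. By Lemma 2.2, its unique fixed point $x^*$ is independent of $\lambda$, and $S(C,A)=\{x^*\}$.

Convexity gives $\Gamma(\lambda_n)\le q<1$. Therefore

$$\|z_n-x^*\|\le q\|y_n-x^*\|\le q^2\|x_n-x^*\|,$$

and (3.8) follows. Lemma 2.6, with $t_n=(1-q^2)\gamma_n$ and $\delta_n=\alpha_n\|u-x^*\|/t_n$, proves convergence. The final assertions follow from Lemma 3.4. □

*Remark 3.6.* (1) Suppose that $X$ is 2-uniformly smooth, so that

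$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2$$

(see [21]). Then $Q_C(I-\lambda A)$ also has Lipschitz constant $(1-2\alpha\lambda+2K^2L^2\lambda^2)^{1/2}$. The same proof gives convergence for $b<\max\{\Lambda,\alpha/(K^2L^2)\}$, and in this form the theorem contains Theorem 1.1. In $L_p$, $p\ge2$, the ratio of $\Lambda$ to the bound in (1.4) is at least $6(p-1)/7$.

(2) The range in (iii) is best possible when $\alpha/L=\cos(\pi/m)$, and can never be extended to include $2\alpha/L^2$. Indeed, take $C=X=\mathbb C$, $Ax=(\alpha+i\sqrt{L^2-\alpha^2})x$, $\gamma_n=1$, and $\lambda_n=2\alpha/L^2$. Then $x^*=0$, while $|x_n|=|x_0|$ for all $n$.

(3) With $\kappa=\alpha/L$, $\lambda_n=\alpha/L^2$, and $\gamma_n=1$, convergence is linear, with $q\le e^{-\kappa^2}+\kappa^2/2$. This agrees with the sharp Hilbert space factor $\sqrt{1-\kappa^2}$ up to $O(\kappa^4)$.

For $\alpha=0$, Lemmas 3.3 and 3.4 give the Lipschitz constant $1+L^2\lambda^2/2$. The anchor in (1.3) can absorb this expansion.

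**Theorem 3.7.** *Let $X$ satisfy* (R); *for example, let $X$ be uniformly smooth. Let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$, and let $A:C\to X$ be accretive and $L$-Lipschitz, with $S(C,A)\ne\emptyset$. Assume that*

(i) *$\alpha_n,\gamma_n,\lambda_n>0$, $\beta_n\ge0$, and $\alpha_n+\beta_n+\gamma_n=1$;*

(ii) *$\sum\alpha_n=\infty$, and $\mu_n:=\alpha_n/(\gamma_n\lambda_n)$ is nonincreasing with limit $0$;*

(iii) *$\limsup_n L^2\gamma_n\lambda_n^2/\alpha_n<1$.*

*Then the sequence (1.3) converges strongly to $Q'u$, where $Q'$ is the sunny nonexpansive retraction of $C$ onto $S(C,A)$.*

*Proof.* For $x\in C$, put

$$Bx=Ax+\{v\in X:\langle v,J(y-x)\rangle\le0\ \text{for all }y\in C\}.$$

Then $B$ is accretive and $B^{-1}0=S(C,A)$. If $0<tL<1$ and $w\in X$, the contraction $x\mapsto Q_C(w-tAx)$ has a fixed point $x$. By Lemma 2.2, $w\in x+tBx$. Thus $B$ is $m$-accretive, and Lemma 2.4 gives $(I+tB)^{-1}u\to x^*:=Q'u$.

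Conditions (ii) and (iii) imply $\lambda_n\to0$ and $\alpha_n\to0$. Put $q_n=1+L^2\lambda_n^2/2$. For some $c\in(0,1)$ and all large $n$,

$$\beta_n+\gamma_nq_n^2=1-\alpha_n+L^2\gamma_n\lambda_n^2\big(1+L^2\lambda_n^2/4\big)\le1-c\alpha_n.$$

Lemma 3.3 therefore gives

$$\|\beta_n(x_n-x^*)+\gamma_n(z_n-x^*)\|\le(1-c\alpha_n)\|x_n-x^*\|.$$

Hence $\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,\|u-x^*\|/c\}$ eventually, so all three sequences in (1.3) are bounded. It follows that $y_n-x_n$, $z_n-x_n$, and $x_{n+1}-x_n$ tend to zero. Also, by (2.1), for large $n$,

$$\|x_{n+1}-x^*\|^2\le(1-c\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle u-x^*,J(x_{n+1}-x^*)\rangle. \tag{3.9}$$

Fix $\varepsilon>0$. By the uniform continuity property of $J$ stated in Section 2, we can fix $t$ so large that $w=(I+tB)^{-1}u$ satisfies

$$\langle u-x^*,J(x_n-x^*)\rangle\le\langle u-w,J(x_n-w)\rangle+\varepsilon\quad\text{for all }n. \tag{3.10}$$

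Put $v=(u-w)/t\in Bw$. Then $w=Q_C(w-\lambda_nAw+\lambda_nv)$. From (2.6) and (3.2),

$$\|y_n-w\|^2\le q_n\|x_n-w\|\|y_n-w\|-\lambda_n\langle v,J(y_n-w)\rangle,$$

and so

$$\|y_n-w\|^2\le q_n^2\|x_n-w\|^2-2\lambda_n\langle v,J(y_n-w)\rangle.$$

The same inequality holds with $(y_n,z_n)$ in place of $(x_n,y_n)$. Write $d_n=\|x_n-w\|^2$. Since $q_n^2=1+o(\lambda_n)$, and both $y_n-x_{n+1}$ and $z_n-x_{n+1}$ tend to zero,

$$\|z_n-w\|^2\le d_n-4\lambda_n\langle v,J(x_{n+1}-w)\rangle+o(\lambda_n).$$

Convexity of the squared norm and $\alpha_n=o(\gamma_n\lambda_n)$ now yield

$$d_{n+1}\le d_n-4\gamma_n\lambda_n\langle v,J(x_{n+1}-w)\rangle+o(\gamma_n\lambda_n). \tag{3.11}$$

Multiply (3.11) by $t\mu_n/2$, add (3.9), and use (3.10). Since $\mu_{n+1}\le\mu_n$ and $\mu_nd_n\to0$, the numbers $e_n=\|x_n-x^*\|^2+t\mu_nd_n/2$ satisfy

$$e_{n+1}\le(1-c\alpha_n)e_n+2\varepsilon\alpha_n+o(\alpha_n).$$

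By Lemma 2.6, $\limsup\|x_n-x^*\|^2\le2\varepsilon/c$. Let $\varepsilon\to0$. □

*Remark 3.8.* Equality cannot be allowed in (iii). Take $C=X=\mathbb C$, $Ax=ix$, $u=0$, $\beta_n=0$, $\alpha_n=1/(n+2)$, and $\lambda_n=(n+1)^{-1/2}$. Conditions (i) and (ii) hold, and $\gamma_n\lambda_n^2/\alpha_n=1$. The only solution is $0$, but $|x_{n+1}|=\gamma_n(1+\lambda_n^2)|x_n|=|x_n|$.

Lemma 3.4(b) might suggest that $\Lambda=2\alpha/L^2$ always. This is false.

**Proposition 3.9.** *For every sufficiently small $\alpha/L>0$, there are $p\in[2,\infty)$ and an operator $M\in\mathcal M(\alpha,L)$ on a closed subspace of an $L_p$ space such that $\|I-(2\alpha/L^2)M\|>1$. Hence $\Lambda<2\alpha/L^2$ for these parameters.*

*Proof.* Normalize $L=1$, and suppose that no such operator exists along a sequence $\alpha\downarrow0$.

*Step 1: a scalar inequality.* Let $Z$ consist of the real smooth functions $f$ on $[0,\infty)$ such that $e^{\alpha t}|f^{(k)}(t)|\le c\,r^{k+t}$ for all $k,t\ge0$, with $c>0$ and $r\in(0,1)$ depending on $f$. Let $\|f\|_p$ be the norm of $(k,t)\mapsto e^{\alpha t}f^{(k)}(t)$ in $L_p(\mathbb N_0\times[0,\infty))$.

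On the completion of $Z$, the operator $Mf=-f'$ has norm at most $1$. Taylor's series gives $e^{-sM}f=f(\cdot+s)$ for $f\in Z$, so $M\in\mathcal M(\alpha,1)$. Our supposition gives $\|f+2\alpha f'\|_p\le\|f\|_p$. Letting $p\to\infty$, we obtain

$$f(0)+2\alpha f'(0)\le\sup_{k,t}e^{\alpha t}|f^{(k)}(t)|,\quad f\in Z. \tag{3.12}$$

*Step 2: a convex representation.* Let $\Omega=\{z\in\mathbb C:|z|<1,\ \operatorname{Re}z>\alpha\}$. In the space of holomorphic functions on $\Omega$, with locally uniform convergence, the set

$$\mathcal K=\{0\}\cup\{\pm z^ke^{-t(z-\alpha)}:k\in\mathbb N_0,\ t\ge0\}$$

is compact. If $\ell$ is a continuous real linear functional on this space, then $f(t)=\ell(e^{-tz})$ belongs to $Z$. By (3.12), $\ell(1-2\alpha z)\le\max_{\mathcal K}\ell$. The separation theorem places $1-2\alpha z$ in the closed convex hull of $\mathcal K$, so it is the barycenter of a probability measure on $\mathcal K$.

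Write $\alpha=\cos\theta$ with $0<\theta<\pi/2$, and let $z\to\zeta=e^{i\theta}$ within $\Omega$. Members of $\mathcal K$ have modulus at most $1$ on $\overline\Omega$, while $1-2\alpha\zeta=-\zeta^2$ has modulus $1$. By dominated convergence, the measure is carried by the members taking the value $-\zeta^2$ at $\zeta$. These are

$$F_{k,l}(z)=(-1)^{l+1}z^ke^{-t_{k,l}(z-\alpha)},\qquad t_{k,l}=\frac{(k-2)\theta+l\pi}{\sin\theta}\ge0,\quad l\in\mathbb Z.$$

Apart from $(2,0)$ and $(0,1)$, every such pair satisfies $k-2+2l\ge1$. The two exceptional functions are $-z^2$ and $e^{-\tau(z-\alpha)}$, where

$$\tau=\frac{2\arcsin\alpha}{\sqrt{1-\alpha^2}}=2\alpha+\tfrac43\alpha^3+O(\alpha^5).$$

They are linearly independent together with $1-2\alpha z$, so the other terms have positive total weight. Normalize those terms to a convex combination $P_\alpha=\sum w^\alpha_{k,l}F_{k,l}$. Then $|P_\alpha|\le1$ on $\overline\Omega$ and $P_\alpha(\zeta)=-\zeta^2$. Moreover, $P_\alpha$ is a real linear combination of

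$$1-2\alpha z,\qquad z^2,\qquad \frac{3}{4\alpha^3}\Big(1-2\alpha z+\tfrac12\tau^2z^2-e^{-\tau z}\Big). \tag{3.13}$$

*Step 3: passage to the limit.* As $\alpha\to0$, the functions (3.13) converge locally uniformly on $\mathbb C$ to the linearly independent functions $1$, $z^2$, and $z+z^3$. The coefficients of $P_\alpha$ are therefore bounded. Along a subsequence, $P_\alpha$ converges to a polynomial $P$ with $P(i)=1$, that is,

$$P(z)=1+(b+cz)(1+z^2),\qquad b,c\in\mathbb R.$$

We may also assume $w^\alpha_{k,l}\to w_{k,l}$ for each pair, where absent terms have weight zero.

For fixed $z$ in the open right half-disc, the terms $F_{k,l}(z)$ are small outside a finite set of pairs, uniformly for small $\alpha$. Indeed, the pairs that occur satisfy $l\ge-k/2$ and $t_{k,l}\ge\max\{0,(l-1)\pi\}$. Hence

$$P(z)=\sum w_{k,l}\,(z/i)^ke^{-t(z-i)},\qquad t=(k-2+2l)\frac\pi2\ge\frac\pi2. \tag{3.14}$$

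The weights have sum at most $1$, so (3.14) extends to the closed half-disc. Evaluation at $i$ shows that their sum is $1$. Write $\mathbb E$ for averaging with these weights.

*Step 4: the contradiction.* At $z=\eta+i\sqrt{1-\eta^2}$, with $\eta>0$ small, (3.14) gives

$$1-2c\eta+O(\eta^2)=\operatorname{Re}P(z)\le\mathbb E\,e^{-t\eta}.$$

Fatou's lemma yields $\mathbb E\,t\le2c$. In particular, $c>0$. At $z=i(1-\eta)$, we obtain

$$\operatorname{Im}\big(e^{-i\pi\eta/2}P(z)\big)=\mathbb E\Big[(1-\eta)^k\sin\big((t-\tfrac\pi2)\eta\big)\Big]\le\big(2c-\tfrac\pi2\big)\eta.$$

The left side equals $(2c-\frac\pi2)\eta-(3c+\pi b)\eta^2+O(\eta^3)$. Thus $b\ge-3c/\pi$, and $P(1)=1+2(b+c)>1$. This contradicts the bound $|P(1)|\le1$ from (3.14). □

*Remark 3.10.* By Remark 2.1, the constant $\Gamma(\lambda)$ in Lemma 3.3(a) is best possible over all Banach spaces. We have not found a closed formula for $\Lambda$ at every ratio $\alpha/L$. Proposition 3.9 concerns the contraction property only, and does not decide whether (1.3) can diverge when $\Lambda\le b<2\alpha/L^2$.

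## 4. Application

We finish with the fixed point problem considered in [1, Section 4]. Here neither smoothness nor a retraction is needed. Call $T:C\to C$ *strongly pseudocontractive* with constant $\sigma\in[0,1)$ if, for all $x,y\in C$, some $j\in J(x-y)$ satisfies

$$\langle Tx-Ty,j\rangle\le\sigma\|x-y\|^2. \tag{4.1}$$

Such mappings are called strictly pseudocontractive in [1, 6, 7]. Convergence for small steps in arbitrary Banach spaces goes back to [6, 7]. The next result supplies the range of Lemma 3.4.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of any real Banach space. Let $T:C\to C$ satisfy (4.1), and let $I-T$ be $L$-Lipschitz with $L\ge1-\sigma$. Assume conditions* (i) *and* (ii) *of Theorem 3.5, and*

$$0<a\le\lambda_n\le b<\Lambda(1-\sigma,L),\qquad b\le1.$$

*Then $T$ has exactly one fixed point. For all $u,x_0\in C$, the sequence defined by*

$$\begin{aligned}
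y_n&=(1-\lambda_n)x_n+\lambda_nTx_n,\\
z_n&=(1-\lambda_n)y_n+\lambda_nTy_n,\\
x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_nz_n
\end{aligned} \tag{4.2}$$

*converges strongly to it.*

*Proof.* Put $A=I-T$ and $\alpha=1-\sigma$. We first verify (2.2) for every norming functional. For small $s>0$ and $x\in C$, the mapping $w\mapsto(x+sTw)/(1+s)$ is a contraction of $C$. Its fixed point $x_s$ satisfies $x_s+sAx_s=x$, and hence $x_s=x-sAx+o(s)$. By (4.1),

$$(1+s\alpha)\|x_s-y_s\|\le\|x-y\|.$$

For any $j\in J(x-y)$, it follows that

$$\|x-y\|^2-s\langle Ax-Ay,j\rangle+o(s)=\langle x_s-y_s,j\rangle\le\frac{\|x-y\|^2}{1+s\alpha}.$$

Letting $s\downarrow0$ gives (2.2).

Since $A(C)\subset C-C$, Lemma 3.3(a) applies. For $\lambda\in[a,b]$, the self-mapping $(1-\lambda)I+\lambda T$ of $C$ is therefore a contraction with constant $q=\max\{\Gamma(a),\Gamma(b)\}<1$. Its fixed points are those of $T$. Thus $T$ has a unique fixed point $x^*$, the sequence (4.2) satisfies (3.8), and Lemma 2.6 gives $x_n\to x^*$. □
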